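\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\lip}{Lip}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\id}{\mathrm{id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cyc}{\mathcal{C}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Prolongation of Wasserstein geodesics\\ generated by Lipschitz transport maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
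We consider geodesics of the quadratic Wasserstein space over \(\R^d\), \(d\ge2\), that arrive at a given measure, other than a Dirac mass, and are generated by a Lipschitz optimal map on its support.
All of them can be prolonged if and only if the support is the whole space, and all the bi-Lipschitz ones can be prolonged if and only if the support is convex with nonempty interior.
When the support is a proper convex set with nonempty interior, we compute the exact prolongation time guaranteed by two-sided bounds on the derivative of the map. It depends neither on the set nor on the dimension.
As a by-product, the best constant for extending functions with Lipschitz gradient from any such set is the root \(1.1996\ldots\) of \(\lambda\tanh\lambda=1\).
\end{abstract}

\section{Introduction}

A large crowd is often described by a probability measure that evolves under a continuity equation. Two configurations are then compared in the quadratic Wasserstein distance \(\mathcal W_2\).
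Control problems for such models, with controls acting in a prescribed region, are treated in \cite{DMR,PRlong,PR}.

In \cite{PR}, Pogodaev and Rossi propose a geometric class of initial perturbations for the stabilization problem: a configuration \(\varrho_0\) is moved part of the way along a Wasserstein geodesic.
A measure \(\nu\) arises in this manner only if a geodesic from \(\varrho_0\) to \(\nu\) continues beyond \(\nu\).
One would like to see from the optimal transport map whether this happens, and for how long.

Throughout the paper, geodesics are minimizing and have constant speed.
A geodesic \(\varrho\) defined on \([0,1]\) \emph{can be prolonged to} \([0,\tau]\), where \(\tau>1\), if it is the restriction of a geodesic defined on \([0,\tau]\). It \emph{can be prolonged} if this holds for some \(\tau>1\).
In that case the optimal plan from \(\varrho_1\) back to \(\varrho_0\) is induced by a map with Lipschitz constant at most \(\tau/(\tau-1)\), see \cite[Prop.~2.11]{Gigli}.
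Hence only the following geodesics need to be examined.

\begin{definition}\label{def:lip}
Let \(\nu\in\mathcal P_2(\R^d)\) and \(K=\spt(\nu)\). A \emph{Lipschitz geodesic arriving at} \(\nu\) is a curve
\begin{equation}\label{eq:geod}
\varrho_t=X_{t\sharp}\nu,\qquad X_t:=t\,\id+(1-t)\T,\qquad t\in[0,1],
\end{equation}
where \(\T\colon K\to\R^d\) is Lipschitz and cyclically monotone. We call it \emph{bi-Lipschitz} if, in addition, \(|\T(x)-\T(y)|\ge k|x-y|\) on \(K\) for some \(k>0\).
\end{definition}

The prolongation theorem of \cite[Sec.~II-B]{PR} asserts that every Lipschitz geodesic can be prolonged (see Remark~\ref{rem:PR}).
The exact criterion, known from \cite{ALP} and also discussed in \cite{GNT}, involves a potential on the whole space.
Define the \emph{extension constant}
\[
\Lambda(\T):=\inf\left\{\lip(\nabla\psi)\;\colon\;\psi\in C^1(\R^d)\text{ is convex and }\nabla\psi=\T\text{ on }K\right\}\in[0,+\infty].
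\]
Then
\begin{equation}\label{eq:criterion}
\text{the geodesic \eqref{eq:geod} can be prolonged to }[0,\tau]
\quad\Longleftrightarrow\quad
\Lambda(\T)\le\frac{\tau}{\tau-1}.
\end{equation}
Clearly \(\lip(\T)\le\Lambda(\T)\). A reverse bound is not evident, since \(\T\) is given only where the crowd is. This leads to our question: \emph{for which shapes of the crowd does the regularity of \(\T\) guarantee a prolongation, and how long is that prolongation?}

The closest earlier results concern the extension of functions.
Criteria for extending prescribed values and gradients to a function with Lipschitz gradient are given in \cite{LG}, and in \cite{AM,THG} for convex functions.
Le Gruyer and Phan \cite{LGP} showed that extension from an open convex set may force the Lipschitz constant of the gradient to increase, by a factor of at most \(2\).
Drori \cite{Drori} found a convex function with Lipschitz gradient on an open convex set that has no convex extension with the \emph{same} constant.
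Prolongation asks for an extension with \emph{some} finite constant, and its length is determined by the best one. We are not aware of earlier results that characterize the admissible sets \(K\) or give the sharp constants below.

\subsection{Assumptions and main results}

\textbf{Assumption \((A_1)\):} \(d\ge2\), \(\nu\in\mathcal P_2(\R^d)\), and \(K=\spt(\nu)\) contains at least two points.

\smallskip
This only removes trivial cases. If \(K\) is a point or \(d=1\), then \(\Lambda(\T)=\lip(\T)\); on the line it suffices to interpolate \(\T\) linearly across the gaps of \(K\).
The second assumption is geometric, and is in force only where we say so.

\smallskip
\noindent\textbf{Assumption \((A_2)\):} \(K\) is convex and has nonempty interior.

\begin{theorem}\label{thm:which}
Let \((A_1)\) hold.
\begin{enumerate}
\item[(a)] All Lipschitz geodesics arriving at \(\nu\) can be prolonged if and only if \(K=\R^d\).
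\item[(b)] All bi-Lipschitz geodesics arriving at \(\nu\) can be prolonged if and only if \((A_2)\) holds.
\end{enumerate}
If \(\nu\) is absolutely continuous, the geodesics that cannot be prolonged may be chosen to consist of absolutely continuous measures.
\end{theorem}

In particular, for \(d\ge2\), the sufficiency part of the criterion in \cite{PR} fails at every compactly supported measure other than a Dirac mass.

To measure the length of a prolongation we need two-sided bounds on \(\T\). For \(0\le m\le L\), set
\begin{gather*}
\M_{m,L}(K):=\left\{\T\colon K\to\R^d\;\colon\;\lip(\T)\le L,\ \ \T-m\,\id\text{ is cyclically monotone}\right\},\\
\Lambda_K(m,L):=\sup\left\{\Lambda(\T)\;\colon\;\T\in\M_{m,L}(K)\right\}.
\end{gather*}
Under \((A_2)\), this class consists of the gradients of functions whose Hessian lies between \(mI\) and \(LI\).
By \eqref{eq:criterion}, all geodesics generated by \(\M_{m,L}(K)\) can be prolonged to \([0,\tau]\) exactly when \(\Lambda_K(m,L)\le\tau/(\tau-1)\).

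\begin{theorem}\label{thm:far}
Let \((A_1)\) hold and \(0<m<L\).
\begin{enumerate}
\item[(i)] If \(K=\R^d\), then \(\Lambda_K(m,L)=L\).
\item[(ii)] If \((A_2)\) holds and \(K\ne\R^d\), then \(\Lambda_K(m,L)\) is the unique solution \(\Lambda_*\in(L,+\infty)\) of
\begin{equation}\label{eq:star}
(L-m)\,\log\frac{L\,(\Lambda_*-m)}{m\,(\Lambda_*-L)}=4\Lambda_*.
\end{equation}
\item[(iii)] If \((A_2)\) fails, then \(c_KL^2/m\le\Lambda_K(m,L)\le L^2/m\), where \(c_K>0\) depends only on \(K\).
\end{enumerate}
\end{theorem}

For fixed \(L\), equation \eqref{eq:star} gives \(\Lambda_*=\frac L4\log\frac Lm+o(1)\) as \(m\to0\).
Thus \(\Lambda_K(m,L)/L\) is constant, logarithmic or linear in the condition number \(L/m\), and no closed set produces any other rate.

Case (ii) takes a simple form for potentials with a symmetric bound on the Hessian.

\begin{corollary}\label{cor:sym}
Let \((A_{1,2})\) hold and \(K\neq\R^d\). Let \(\mathcal F\) be the set of all \(f\in C^1(\inte K)\) with \(\lip(\nabla f)\le1\), the gradient being extended to \(K\) by continuity.
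\begin{enumerate}
\item[(a)] Given \(a,b>0\), the curve \(t\mapsto(\id+t\nabla f)_\sharp\nu\) is a geodesic on \([-a,b]\) for every \(f\in\mathcal F\) if and only if \(a,b<1\) and
\[
\artanh a+\artanh b\le\frac1a+\frac1b.
\]
\item[(b)] Given \(\lambda>0\), every \(f\in\mathcal F\) has an extension \(F\in C^1(\R^d)\) with \(\lip(\nabla F)\le\lambda\) if and only if \(\lambda\tanh\lambda\ge1\).
\end{enumerate}
\end{corollary}

These results show that collisions of particles are not the only obstacle to prolongation.
For \(L>1\) and \(\T\in\M_{m,L}(K)\), the map \(X_t\) is injective whenever \(0<t<L/(L-1)\).
Since \(\Lambda_*>L\), the motion may stop minimizing earlier, even if \(K\) is a ball.
The maps that we use to show this are explicit and real analytic.

\subsection*{Notation}

\begin{tabular}{ll}
\(\mathcal P_2(\R^d)\) & probability measures on \(\R^d\) with finite second moment\\
\(\spt(\nu)\), \(f_\sharp\nu\) & support of \(\nu\), image of \(\nu\) under \(f\)\\
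\(\lip(f)\) & least Lipschitz constant of \(f\) on its domain\\
\(\partial h\), \(h^*\) & subdifferential and conjugate of a convex function \(h\)\\
\(e_i\), \(w_i\) & standard basis of \(\R^d\), coordinates of \(w\in\R^d\)\\
\(B_r(x)\), \(\overline B_r(x)\) & open and closed Euclidean balls\\
\(H\) & the half-space \(\{w\in\R^d\colon w_2\ge0\}\)
\end{tabular}

\section{Wasserstein geodesics and cyclic monotonicity}\label{sec:wass}

In this section we turn prolongation into inequalities for the map \(\T\).

\subsection{Basic definitions and properties}

A set \(G\subset\R^d\times\R^d\) is \emph{cyclically monotone} if \(\sum_{i=1}^n\langle p_i-p_{i-1},x_i\rangle\ge0\) whenever \((x_i,p_i)\in G\) and \((x_n,p_n)=(x_0,p_0)\).
This property is symmetric in the two factors.
By Rockafellar's theorem \cite[Thm.~24.8]{Rock}, it holds if and only if \(G\) lies in the graph of \(\partial h\) for a proper lower semicontinuous convex function \(h\).

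For a map \(\T\colon K\to\R^d\) and a \emph{cycle} \(\bm x=(x_0,\dots,x_n)\) in \(K\), with \(x_n=x_0\), we write
\[
\Cyc(\T,\bm x):=\sum_{i=1}^n\langle\T(x_i)-\T(x_{i-1}),x_i\rangle.
\]
The map is cyclically monotone if \(\Cyc(\T,\bm x)\ge0\) for all cycles. Note that \(\Cyc\) is linear in \(\T\) and
\begin{equation}\label{eq:Cid}
\Cyc(\id,\bm x)=\frac12\sum_{i=1}^n|x_i-x_{i-1}|^2.
\end{equation}

We use three standard facts. Below, \(\pi^1,\pi^2\) are the projections of \(\R^d\times\R^d\) onto its factors.

\begin{theorem}[{\cite[Thm.~6.1.4, Lem.~7.2.1, Thm.~7.2.2]{AGS}}]\label{thm:AGS}
In the space \((\mathcal P_2(\R^d),\mathcal W_2)\):
\begin{enumerate}
\item a transport plan is optimal if and only if its support is cyclically monotone;
\item the geodesics on \([0,\tau]\) are the curves \(\mu_t=\pi_{t\sharp}\bm\gamma\), where \(\bm\gamma\) is an optimal plan and \(\pi_t:=(1-\frac t\tau)\pi^1+\frac t\tau\pi^2\);
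\item for such a curve, if \(0<t<\tau\) and \(s\in\{0,\tau\}\), then \((\pi_s,\pi_t)_\sharp\bm\gamma\) is the only optimal plan between \(\mu_s\) and \(\mu_t\).
\end{enumerate}
\end{theorem}

\subsection{Criteria for prolongation}

The first lemma combines known ideas from \cite{ALP,THG}. It contains \eqref{eq:criterion} and shows that the infimum defining \(\Lambda(\T)\) is attained when it is finite. We include the short proof.

\begin{lemma}\label{lem:crit}
Let \(\varrho\) be the Lipschitz geodesic \eqref{eq:geod} and \(0<\Lambda<\infty\). The following are equivalent:
\begin{enumerate}
\item[(a)] for every cycle \(\bm x\) in \(K\),
\begin{equation}\label{eq:cycle}
\sum_{i=1}^n|\T(x_i)-\T(x_{i-1})|^2\le2\Lambda\,\Cyc(\T,\bm x);
\end{equation}
\item[(b)] \(\T=\nabla\psi\) on \(K\) for a convex \(\psi\in C^1(\R^d)\) with \(\lip(\nabla\psi)\le\Lambda\).
\end{enumerate}
If \(\Lambda=\tau/(\tau-1)\) with \(\tau>1\), they hold if and only if \(\varrho\) can be prolonged to \([0,\tau]\). The prolongation is then \(t\mapsto X_{t\sharp}\nu\).
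\end{lemma}

\begin{proof}
By \eqref{eq:Cid}, applied to the points \(\T(x_i)\), condition (a) says that the set
\[
G:=\left\{\left(\T(x),\,x-\T(x)/\Lambda\right)\;\colon\;x\in K\right\}
\]
is cyclically monotone.
By Rockafellar's theorem, this means that \(x\in\partial g(\T(x))\) on \(K\) for some \(g=h+|\cdot|^2/(2\Lambda)\) with \(h\) proper, lower semicontinuous and convex. Equivalently, \(\T(x)\in\partial g^*(x)\).
The conjugates of such \(g\) are exactly the convex functions with \(\Lambda\)-Lipschitz gradient \cite[Prop.~12.60]{RW}. So (a) and (b) are equivalent.

Let \(\Lambda=\tau/(\tau-1)\). Then \(X_0=\T\) and \(X_\tau=\tau(\id-\T/\Lambda)\).
The support of the plan \((X_0,X_\tau)_\sharp\nu\) is the closure of \((X_0,X_\tau)(K)\), so this plan is optimal if and only if (a) holds.
If it is optimal, then \(t\mapsto X_{t\sharp}\nu\) is a geodesic on \([0,\tau]\).
Conversely, let a prolongation be generated by an optimal plan \(\bm\gamma\).
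By the third part of Theorem~\ref{thm:AGS}, \((\pi_0,\pi_1)_\sharp\bm\gamma=(\T,\id)_\sharp\nu\).
Inverting the linear map \((\pi_0,\pi_1)\), we get \(\bm\gamma=(X_0,X_\tau)_\sharp\nu\).
\end{proof}

\begin{lemma}\label{lem:general}
Let \(\T\colon K\to\R^d\) be Lipschitz and cyclically monotone.
\begin{enumerate}
\item[(a)] If \(\T\in\M_{m,L}(K)\) with \(m>0\), then \(\Lambda(\T)\le L^2/m\).
\item[(b)] If \(|\T(x)-\T(y)|\ge k|x-y|\) on \(K\) and \(\Lambda(\T)\le\Lambda\) with \(0<\Lambda<\infty\), then \(\T-(k^2/\Lambda)\,\id\) is cyclically monotone.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a cycle \(\bm x\) and let \(\Sigma\) be the left-hand side of \eqref{eq:cycle}.
In case (a), identity \eqref{eq:Cid} gives \(\Sigma\le2L^2\,\Cyc(\id,\bm x)\le2(L^2/m)\,\Cyc(\T,\bm x)\).
In case (b), it gives \(2k^2\,\Cyc(\id,\bm x)\le\Sigma\le2\Lambda\,\Cyc(\T,\bm x)\).
\end{proof}

\begin{remark}\label{rem:PR}
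The condition in \cite[Sec.~II-B]{PR} is that the optimal plan from \(\varrho_1\) to \(\varrho_s\) be induced by a Lipschitz map for each \(s\in(0,1)\).
Every Lipschitz geodesic satisfies it: the plan is induced by \(X_s\), which extends to a Lipschitz map on \(\R^d\).
The sufficiency proof there uses this bound as a bound for the gradient of a convex potential on all of \(\R^d\), and this is the step that fails. The stabilization argument of \cite{PR} does not use that implication.

A local version remains true for every support. After reparametrization, the restriction of \eqref{eq:geod} to \([s,1]\) is generated by \(X_s\), and \(X_s-s\,\id\) is cyclically monotone. By Lemma~\ref{lem:general}(a), this restriction can be prolonged for every \(s\in(0,1)\).
\end{remark}

On convex sets, cycles can be replaced by pairs of points. Put
\[
\D_\T(x,y):=\int_0^1\left\langle\T(x+t(y-x))-\T(x),\,y-x\right\rangle dt.
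\]
If \(\T=\nabla\phi\), then \(\D_\T(x,y)=\phi(y)-\phi(x)-\langle\T(x),y-x\rangle\).

\begin{lemma}\label{lem:convex}
Let \((A_2)\) hold and \(0\le m\le L\). A locally Lipschitz map \(\T\colon K\to\R^d\) belongs to \(\M_{m,L}(K)\) if and only if \(D\T\) is symmetric, with eigenvalues in \([m,L]\), almost everywhere in \(K\).
Such a map is a gradient in \(\inte K\), and for \(0<\Lambda<\infty\) one has \(\Lambda(\T)\le\Lambda\) if and only if
\begin{equation}\label{eq:pair}
|\T(y)-\T(x)|^2\le2\Lambda\,\D_\T(x,y)\qquad\forall\,x,y\in\inte K.
\end{equation}
\end{lemma}

\begin{proof}
If \(\T\in\M_{m,L}(K)\), then \(\T-m\,\id\) is a continuous selection of \(\partial h\) for a convex \(h\), so it equals \(\nabla h\) in \(\inte K\). Together with \(\lip(\T)\le L\), this gives the property of \(D\T\).
Conversely, that property implies that \(\T\) is \(L\)-Lipschitz on the convex set \(\inte K\) and, by the Poincar\'e lemma, that \(\T-m\,\id\) is the gradient of a convex function there.
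The Lipschitz bound and cyclic monotonicity pass to \(K=\overline{\inte K}\) by continuity.

For a cycle in \(\inte K\) we have \(\sum_i\D_\T(x_{i-1},x_i)=\Cyc(\T,\bm x)\). So \eqref{eq:pair} implies \eqref{eq:cycle}, first in \(\inte K\) and then in \(K\).
Conversely, \eqref{eq:pair} holds on all of \(\R^d\) for a \(\Lambda\)-Lipschitz gradient of a convex function on \(\R^d\), see \cite[Thm.~2.1.5]{Nes}.
\end{proof}

\section{Main results}

We treat convex supports first, then all the others, and finally assemble the proofs. Assumption \((A_1)\) holds throughout.

\subsection{Convex supports}

Fix \(0<m<L\) and set
\[
c:=\frac{L+m}2,\qquad\sigma:=\frac{L-m}2.
\]
For \(\Lambda>L\), let
\begin{equation}\label{eq:Phi}
\Phi(\Lambda):=\sigma\left(\artanh\frac\sigma c+\artanh\frac\sigma{\Lambda-c}\right)-\Lambda
=\frac{L-m}4\log\frac{L(\Lambda-m)}{m(\Lambda-L)}-\Lambda.
\end{equation}
This function decreases strictly from \(+\infty\) to \(-\infty\). Its only zero is the number \(\Lambda_*\) in \eqref{eq:star}, which comes from the following extremal problem.

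\begin{lemma}\label{lem:J}
For a unit vector \(\xi\), a vector \(z\in\R^d\) and \(\ell\ge0\), put
\[
J(z,\ell):=\int_0^\ell\big(c\,\langle z-u\xi,\xi\rangle+\sigma|z-u\xi|\big)\,du.
\]
Then \(2J(z,\ell)\le\Lambda_*|z|^2\). There are \(\alpha,\beta>0\) such that equality holds for \(\xi=e_1\), \(z=(\sinh\alpha)e_1+e_2\) and \(\ell=\sinh\alpha+\sinh\beta\).
\end{lemma}

\begin{proof}
Both sides are continuous and homogeneous of degree two in \((z,\ell)\). So we may assume that \(z\) is at distance \(1\) from the line \(\R\xi\).
Write \(\langle z,\xi\rangle=\sinh\alpha\) and \(\ell=\sinh\alpha+\sinh\beta\) with \(\alpha,\beta\in\R\).
Then \(|z|=\cosh\alpha\), and the substitution \(\langle z,\xi\rangle-u=\sinh t\) gives
\[
J(z,\ell)=\int_{-\beta}^{\alpha}(c\sinh t+\sigma\cosh t)\cosh t\,dt.
\]
Hence
\[
2J(z,\ell)-\Lambda_*|z|^2=g_{\Lambda_*-c}(\alpha)+g_c(\beta),\qquad
g_k(t):=\sigma(t+\sinh t\cosh t)-k\cosh^2t.
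\]
We have \(g_k'(t)=2\cosh t\,(\sigma\cosh t-k\sinh t)\).
For \(k>\sigma\), the maximum of \(g_k\) is therefore attained at \(t=\artanh(\sigma/k)>0\), and it equals \(\sigma\artanh(\sigma/k)-k\).
Both \(c\) and \(\Lambda_*-c\) exceed \(\sigma\), and the two maxima add up to \(\Phi(\Lambda_*)=0\).
\end{proof}

For the upper bound we integrate local information along a segment, an approach also taken in \cite{Drori}.
Let \(x=y-\ell\xi\) with \(|\xi|=1\) and \(\ell\ge0\), and let \(\T\) be Lipschitz on \([x,y]\). Put \(v(u):=-\frac{d}{du}\T(y-u\xi)\).
Then \(\T(y)-\T(x)=\int_0^\ell v\,du\) and, by Fubini's theorem, \(\D_\T(x,y)=\int_0^\ell u\langle v,\xi\rangle\,du\). Thus, for every \(z\in\R^d\),
\begin{equation}\label{eq:segment}
\langle z,\T(y)-\T(x)\rangle-\D_\T(x,y)=\int_0^\ell\langle z-u\xi,v(u)\rangle\,du.
\end{equation}

\begin{lemma}\label{lem:upper}
If \((A_2)\) holds, then \(\Lambda_K(m,L)\le\Lambda_*\).
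\end{lemma}

\begin{proof}
Take \(\T\in\M_{m,L}(K)\) and \(x,y\in\inte K\).
By Lemma~\ref{lem:convex}, the operator norm of \(D\T-cI\) is at most \(\sigma\) almost everywhere. As \(K\) is convex, \(\T-c\,\id\) is \(\sigma\)-Lipschitz; this is the Baillon--Haddad property on convex sets, cf.~\cite{PAV}.
Therefore \(|v(u)-c\xi|\le\sigma\) for almost every \(u\), and the right-hand side of \eqref{eq:segment} is at most \(J(z,\ell)\le\Lambda_*|z|^2/2\).
The choice \(z=(\T(y)-\T(x))/\Lambda_*\) yields \eqref{eq:pair} with \(\Lambda=\Lambda_*\).
\end{proof}

To prove sharpness for a given \(K\), we need a map that attains equality along a segment and satisfies the constraints on a whole half-space. For \(w\in H\), let
\[
R(w):=\sqrt{w_1^2+2w_2+1},\qquad s(w):=\log\left(w_1+R(w)\right).
\]
Note that \(s((\sinh t)e_1)=t\) for all \(t\in\R\).
Given a closed interval \(A\subset\R\), possibly \(A=\R\), let \(s_A(w)\) be the point of \(A\) nearest to \(s(w)\), and define
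\[
G_A(w):=\e^{s_A(w)}e_1+s_A(w)\,e_2.
\]

\begin{lemma}\label{lem:G}
The map \(G_A\) belongs to \(\M_{0,2}(H)\).
\end{lemma}

\begin{proof}
The map is locally Lipschitz, and \(\partial_1s=1/R\), \(\partial_2s=\e^{-s}/R\).
At almost every point, \(DG_A\) is either zero or the matrix
\[
\frac1R\begin{pmatrix}\e^s&1\\1&\e^{-s}\end{pmatrix},
\]
completed by zeros when \(d>2\).
This matrix is symmetric, positive semidefinite and of rank one.
Since \(\e^s=R+w_1\) and \(\e^{-s}=(R-w_1)/(1+2w_2)\le R-w_1\) on \(H\), its trace is at most \(2\). Lemma~\ref{lem:convex} applies.
\end{proof}

Suppose now that \((A_2)\) holds and \(K\ne\R^d\).
Choose an interior point of \(K\) and a boundary point nearest to it. After a rigid motion, which does not affect our problem, these points are \(re_2\) and \(0\), with \(r>0\).
Then \(B_r(re_2)\subset K\), and a supporting hyperplane of \(K\) at \(0\) also supports this ball. Consequently,
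\begin{equation}\label{eq:position}
K\subset H,\qquad\text{and for each }w\in\inte H\text{ one has }\delta w\in\inte K\text{ for all small }\delta>0.
\end{equation}
We use these coordinates in the next two lemmas. We also use the rescaling that replaces \(\T,x,y\) by \(\delta\T(\cdot/\delta),\delta x,\delta y\). It preserves \(\M_{m,L}(H)\) and multiplies both sides of the inequality in \eqref{eq:pair} by \(\delta^2\).

\begin{lemma}\label{lem:lower}
If \((A_2)\) holds and \(K\ne\R^d\), then \(\Lambda_K(m,L)\ge\Lambda_*\).
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:G}, the real analytic map \(\T:=m\,\id+\sigma G_\R\) belongs to \(\M_{m,L}(H)\).
Take \(\xi=e_1\) and \(\alpha,\beta,z,\ell\) from the equality case of Lemma~\ref{lem:J}. Put \(y=(\sinh\alpha)e_1\) and \(x=-(\sinh\beta)e_1\).
At the point \(y-ue_1=(\sinh t)e_1\) we have \(z-ue_1=(\sinh t)e_1+e_2\), and
\[
v(u)=me_1+\sigma\,\frac{\e^te_1+e_2}{\cosh t}=ce_1+\sigma\,\frac{z-ue_1}{|z-ue_1|}.
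\]
So the right-hand side of \eqref{eq:segment} equals \(J(z,\ell)=\Lambda_*|z|^2/2\). For \(0<\Lambda<\Lambda_*\) this gives
\[
\D_\T(x,y)<\langle z,\T(y)-\T(x)\rangle-\frac\Lambda2|z|^2\le\frac{|\T(y)-\T(x)|^2}{2\Lambda}.
\]
The strict inequality persists if we move \(x\) and \(y\) slightly into \(\inte H\).
By \eqref{eq:position}, for small \(\delta\) the restriction of \(\delta\T(\cdot/\delta)\) to \(K\) belongs to \(\M_{m,L}(K)\) and violates \eqref{eq:pair}. Hence \(\Lambda_K(m,L)>\Lambda\).
\end{proof}

When \(m=0\), we can superpose infinitely many scales and obtain a single map with no extension.

\begin{lemma}\label{lem:infinite}
If \((A_2)\) holds and \(K\ne\R^d\), there is \(\T\in\M_{0,3}(K)\) such that \(\Lambda(\T)=+\infty\) and \(D\T\) is positive definite almost everywhere.
\end{lemma}

\begin{proof}
For \(k\ge1\), put \(n=4^k\) and \(F_k(w):=2^{-k}G_{[-n,0]}(w+e_1)\).
This map is bounded, cyclically monotone and \(2^{1-k}\)-Lipschitz on \(H\).
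It is constant on \(H\cap\overline B_1(0)\), because \(s\ge0\) on \(H\cap\{w_1\ge0\}\).
For \(y=-e_1\) and \(x=-(1+\sinh n)e_1\) we have
\[
|F_k(y)-F_k(x)|\ge2^{-k}n=2^k,\qquad
\D_{F_k}(x,y)=2^{-k}\int_{-n}^0(\e^t-\e^{-n})\cosh t\,dt<2^k,
\]
since \(\e^t\cosh t\le1\) for \(t\le0\). By continuity, there are \(\bar x_k,\bar y_k\in\inte H\) with
\begin{equation}\label{eq:block}
|F_k(\bar y_k)-F_k(\bar x_k)|^2>2^k\,\D_{F_k}(\bar x_k,\bar y_k).
\end{equation}

We shall choose numbers \(\delta_k,\eta_k\in(0,2^{-k}]\). Let \(P_k\) be the projection onto \(\overline B_{\delta_k}(0)\), and set
\[
\T_k:=\delta_kF_k(\cdot/\delta_k)+\eta_k(\id-P_k),\qquad x_k:=\delta_k\bar x_k,\qquad y_k:=\delta_k\bar y_k.
\]
The map \(\id-P_k\) is the \(1\)-Lipschitz gradient of a convex function. It vanishes on \(\overline B_{\delta_k}(0)\) and has positive definite derivative outside this ball.
Thus \(\T_k\) is constant on \(H\cap\overline B_{\delta_k}(0)\), and
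\begin{equation}\label{eq:small}
|\T_k(w)|\le\delta_k\sup|F_k|+\eta_k|w|.
\end{equation}
For a continuous map \(S\) on \(H\), let
\[
q_k(S):=|S(y_k)-S(x_k)|^2-2^k\,\D_S(x_k,y_k).
\]
This functional is continuous under locally uniform convergence. It does not change if we add to \(S\) a map that is constant on \([x_k,y_k]\).

We choose \(\delta_k\), \(\eta_k\) and \(\varepsilon_k>0\) inductively, so that \(S_k:=\T_1+\dots+\T_k\) satisfies \(q_j(S_k)>\varepsilon_j\) for all \(j\le k\).
By \eqref{eq:small}, the inequalities with \(j<k\) are inherited from \(S_{k-1}\) whenever \(\delta_k\) and \(\eta_k\) are small enough.
Take \(\delta_k\) so small that, in addition, \(\delta_k\sup|F_k|\le2^{-k}\), and \(x_k,y_k\) lie in \(\inte K\) and in all the balls \(B_{\delta_j}(0)\) with \(j<k\). This is possible by \eqref{eq:position}.
Then \(q_k(S_k)=q_k(\T_k)\), and by \eqref{eq:block} this number is positive for small \(\eta_k\). Let \(\varepsilon_k\) be half of it.

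The series \(\T:=\sum_k\T_k\) converges locally uniformly, and its sum is cyclically monotone and \(3\)-Lipschitz.
We have \(q_k(\T)\ge\varepsilon_k>0\) for all \(k\), so \eqref{eq:pair} fails for every finite \(\Lambda\).
Finally, \(\T-\eta_k(\id-P_k)\) is monotone for each \(k\), and \(\delta_k\to0\). Hence \(D\T\) is positive definite almost everywhere.
\end{proof}

\subsection{Other supports}

A general closed set may contain no curves, so \(\T\) need not determine its potential up to a constant.
We therefore do not try to exhibit cycles that violate \eqref{eq:cycle}.
Instead, we build a family of maps that stay bi-Lipschitz while losing cyclic monotonicity, and select the last cyclically monotone one.

\begin{lemma}\label{lem:hole}
Suppose that \(K\) is not convex. There are a Lipschitz gradient field \(S\) on \(\R^d\) and distinct points \(x,y\in K\) such that \(\langle S(y)-S(x),y-x\rangle=0\), and \(S+\gamma\,\id\) is bi-Lipschitz on \(K\) for every \(\gamma\ge0\).
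\end{lemma}

\begin{proof}
By the Bunt--Motzkin theorem \cite[Thm.~1.2.4]{Sch}, some point of \(\R^d\) has two distinct nearest points \(x,y\) in \(K\).
So \(x\) and \(y\) lie on the boundary of an open ball disjoint from \(K\).
The statement is invariant under similarities, and we may assume \(x=-e_1\), \(y=e_1\).
The center \(a\) of the ball then has \(a_1=0\), and \(|w|^2-2\langle a,w\rangle-1\ge0\) on \(K\).
Write \(w':=w-w_1e_1\) and
\[
Q(w):=w_1^2-1+2|w'|^2-2\langle a,w'\rangle,\qquad\text{so that}\qquad Q(w)\ge|w'|^2\ \text{ on }K.
\]
Let \(C:=4+2|a|\), \(\eta:=(2C)^{-2}\) and \(N:=\{w\in K\colon Q(w)<\eta\}\). On \(N\) we have
\begin{equation}\label{eq:N}
|w'|\le\sqrt Q\le\frac1{2C},\qquad
\big||w_1|-1\big|\le|w_1^2-1|\le C\sqrt Q\le\frac12,\qquad
|\partial_2Q|\le C.
\end{equation}
Thus \(N\) is the union of the two bounded sets \(N_\pm:=N\cap\{\pm w_1\ge1/2\}\), and \(\pm e_1\in N_\pm\).
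We call a pair of points of \(K\) \emph{opposite} if one lies in \(N_+\) and the other in \(N_-\).

\smallskip
\emph{Step 1: a field that is strongly monotone except on opposite pairs.}
Let \(\theta(w):=\min\{\max\{Q(w),0\},1\}\) and
\[
S_0(w):=w'+\theta(w)\nabla Q(w).
\]
This is a gradient field, as \(\theta\) is a function of \(Q\). It is Lipschitz, as \(\theta=1\) outside a compact set.
Fix \(w,\tilde w\in K\), and let \(\Delta\) denote the value at \(w\) minus the value at \(\tilde w\).
Since \(Q\) is quadratic, the products \(\langle\nabla Q(w),\Delta w\rangle\) and \(\langle\nabla Q(\tilde w),\Delta w\rangle\) equal \(\Delta Q\pm(|\Delta w|^2+|\Delta w'|^2)\), respectively. Therefore
\[
\langle\Delta S_0,\Delta w\rangle=|\Delta w'|^2+\Delta\theta\,\Delta Q+\big(\theta(w)+\theta(\tilde w)\big)\big(|\Delta w|^2+|\Delta w'|^2\big),
\]
and all three terms are nonnegative. We claim that
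\begin{equation}\label{eq:strong}
\langle\Delta S_0,\Delta w\rangle\ge\eta|\Delta w|^2\qquad\text{unless the pair is opposite.}
\end{equation}
If one of the points is outside \(N\), the third term gives this bound.
If both are in \(N_+\), or both in \(N_-\), then \(\Delta\theta=\Delta Q\) and
\[
|\Delta w_1|\le|\Delta(w_1^2)|\le|\Delta Q|+C|\Delta w'|.
\]
Hence \(|\Delta w|^2\le4C^2(|\Delta w'|^2+|\Delta Q|^2)\), and the first two terms give \eqref{eq:strong}.

\smallskip
\emph{Step 2: separating the opposite pairs.}
Choose \(\zeta\in C_c^\infty(\R^d)\) equal to \(\pm w_2(Q/2-1)\) in a neighborhood of \(N_\pm\).
Fix \(\varepsilon\in(0,1/(2C)]\) with \(\varepsilon\lip(\nabla\zeta)\le\eta/2\), and set
\[
S:=S_0+\varepsilon\nabla\zeta,\qquad\xi:=e_1-\varepsilon e_2.
\]
On \(N_\pm\), the first two components of \(S\) are
\[
2Qw_1\pm\varepsilon w_1w_2\qquad\text{and}\qquad w_2+Q\,\partial_2Q\pm\varepsilon\left(\frac Q2-1+\frac{w_2\,\partial_2Q}2\right).
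\]
Using \eqref{eq:N}, we obtain on \(N_\pm\)
\begin{align*}
\pm\langle\xi,S\rangle
&=2Q|w_1|\pm\varepsilon\big(w_2(|w_1|-1)-Q\,\partial_2Q\big)+\varepsilon^2\left(1-\frac Q2-\frac{w_2\,\partial_2Q}2\right)\\
&\ge Q-2C\varepsilon Q+\frac{\varepsilon^2}2\ \ge\ \frac{\varepsilon^2}2.
\end{align*}
Moreover, \(\pm\langle\xi,w\rangle\ge|w_1|-\varepsilon|w_2|>0\) on \(N_\pm\).

\smallskip
\emph{Step 3: conclusion.}
Let \(\gamma\ge0\). For an opposite pair, Step 2 gives \(|\Delta S+\gamma\Delta w|\ge\varepsilon^2/|\xi|\), while \(|\Delta w|\) is at most the diameter of \(N\).
For any other pair, \eqref{eq:strong} and the choice of \(\varepsilon\) give \(\langle\Delta S+\gamma\Delta w,\Delta w\rangle\ge\frac\eta2|\Delta w|^2\).
So \(S+\gamma\,\id\) is bi-Lipschitz on \(K\).
Finally, \(S(\pm e_1)=\mp\varepsilon e_2\), which is orthogonal to \(y-x=2e_1\).
\end{proof}

\begin{lemma}\label{lem:critical}
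If \((A_2)\) fails, there is a bi-Lipschitz cyclically monotone map \(\T\colon K\to\R^d\) such that \(\T-\gamma\,\id\) is not cyclically monotone for any \(\gamma>0\).
\end{lemma}

\begin{proof}
Suppose first that \(K\) is not convex, and take \(S,x,y\) from Lemma~\ref{lem:hole}.
Let \(\Gamma\) be the set of all \(\gamma\in\R\) for which \(S+\gamma\,\id\) is cyclically monotone on \(K\).
This set is closed. It contains \(\lip(S)\), because \(S+\lip(S)\,\id\) is the gradient of a convex function.
The cycle \((x,y,x)\) shows that \(\Gamma\subset[0,+\infty)\).
Hence \(\T:=S+(\min\Gamma)\,\id\) has the required properties.

Otherwise, \(K\) is convex with empty interior, so it lies in a hyperplane with a unit normal \(n\).
Take distinct \(x,y\in K\), put \(\xi=(y-x)/|y-x|\), and define
\[
\T(w):=w-\langle w,\xi\rangle\xi+\langle w,\xi\rangle n.
\]
This map is an isometry on the hyperplane. Its last term contributes nothing to \(\Cyc(\T,\bm x)\), and the rest is the gradient of a convex quadratic function. So \(\T\) is cyclically monotone on \(K\).
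Since \(\langle\T(y)-\T(x),y-x\rangle=0\), the map \(\T-\gamma\,\id\) is not monotone for \(\gamma>0\).
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:far}]
If \(K=\R^d\), then every Lipschitz cyclically monotone map is itself the gradient of a convex function on \(\R^d\), so \(\Lambda(\T)=\lip(\T)\). As \(L\,\id\in\M_{m,L}(K)\), this proves (i).
Statement (ii) follows from Lemmas~\ref{lem:upper} and~\ref{lem:lower}, and the upper bound in (iii) is Lemma~\ref{lem:general}(a).

For the lower bound in (iii), take \(\T\) from Lemma~\ref{lem:critical}. Multiplying it by a positive constant, we may assume that
\[
k|x-y|\le|\T(x)-\T(y)|\le\tfrac12|x-y|\quad\text{on }K,\qquad 0<k\le\tfrac12.
\]
Let \(m\le L/2\). Then \(\T':=L\T+m\,\id\) belongs to \(\M_{m,L}(K)\), and \(|\T'(x)-\T'(y)|\ge kL|x-y|\) because \(\T\) is monotone.
The number \(\Lambda:=\Lambda(\T')\) is positive and finite. By Lemma~\ref{lem:general}(b), the map \(L\T-(k^2L^2/\Lambda-m)\,\id\) is cyclically monotone.
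The choice of \(\T\) forces \(\Lambda\ge k^2L^2/m\).
If \(m>L/2\), then \(\Lambda(L\,\id)=L\ge k^2L^2/m\). So we can take \(c_K=k^2\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:which}]
By \eqref{eq:criterion}, a Lipschitz geodesic can be prolonged if and only if \(\Lambda(\T)<\infty\).

We start with (b). Let \((A_2)\) hold and let \(\T\) be cyclically monotone and bi-Lipschitz, with lower constant \(k\).
Almost everywhere, \(D\T\) is symmetric, positive semidefinite, and satisfies \(|D\T\,v|\ge k|v|\) for all \(v\). So its eigenvalues are at least \(k\).
Lemmas~\ref{lem:convex} and~\ref{lem:general}(a) give \(\Lambda(\T)<\infty\).
If \((A_2)\) fails, the map from Lemma~\ref{lem:critical} has \(\Lambda(\T)=\infty\) by Lemma~\ref{lem:general}(b).

As for (a), we have seen that \(\Lambda(\T)=\lip(\T)\) when \(K=\R^d\).
If \(K\ne\R^d\), a map with \(\Lambda(\T)=\infty\) is provided by Lemma~\ref{lem:infinite} when \((A_2)\) holds, and by part (b) when it fails.

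In the examples coming from Lemma~\ref{lem:critical}, the maps \(X_t\), \(t\in[0,1]\), are bi-Lipschitz.
In those coming from Lemma~\ref{lem:infinite}, they are Lipschitz with \(\det DX_t\ne0\) almost everywhere.
In both cases, preimages of Lebesgue null sets are null (in the second case by the area formula). So \(X_{t\sharp}\nu\) is absolutely continuous whenever \(\nu\) is.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
By Theorem~\ref{thm:far}(ii), the inequality \(\Lambda_K(m,L)\le\Lambda\) holds if and only if \(\Lambda>L\) and \(\Phi(\Lambda)\le0\), with \(\Phi\) as in \eqref{eq:Phi}.

(a) Let \(a<1\). By Lemma~\ref{lem:convex}, the maps \(\T=\id-a\nabla f\), \(f\in\mathcal F\), form the class \(\M_{1-a,1+a}(K)\). For them, \(X_t=\id+a(t-1)\nabla f\).
By Lemma~\ref{lem:crit} with \(\tau=1+b/a\), all the curves in question are geodesics on \([-a,b]\) if and only if \(\Lambda_K(1-a,1+a)\le1+a/b\).
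Here \(c=1\) and \(\sigma=a\), so the condition reads \(b<1\) and \(a(\artanh a+\artanh b)\le1+a/b\), as claimed.
For fixed \(b\), this fails when \(a\) is close to \(1\). Restrictions of geodesics are geodesics, so the property also fails for \(a\ge1\).

(b) Let \(\lambda>1\). The maps \(\nabla f+\lambda\,\id\), \(f\in\mathcal F\), form the class \(\M_{\lambda-1,\lambda+1}(K)\).
A function \(F\in C^1(\R^d)\) satisfies \(\lip(\nabla F)\le\lambda\) if and only if \(F+\frac\lambda2|\cdot|^2\) is convex with \(2\lambda\)-Lipschitz gradient.
Also, \(\nabla F=\nabla f\) on \(\inte K\) implies that \(F-f\) is constant there.
So the extension property is equivalent to \(\Lambda_K(\lambda-1,\lambda+1)\le2\lambda\).
With \(c=\lambda\) and \(\sigma=1\), this means \(\artanh(1/\lambda)\le\lambda\), that is, \(\lambda\tanh\lambda\ge1\).
The property thus fails for \(\lambda\) slightly above \(1\), and hence for all \(\lambda\le1\).
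\end{proof}

We end with an explicit instance of Theorem~\ref{thm:which}(b), in which the crowd consists of two rigid groups.

\begin{example}[two groups passing each other]
In \(\R^2\), let \(\nu\) be the uniform measure on \(K_+\cup K_-\), where \(K_+=[1,2]\times[0,1]\) and \(K_-=-K_+\). Put \(\T(w)=w\pm(-1,1)\) on \(K_\pm\).
This map is cyclically monotone, since it selects a subgradient of the convex function
\[
w\mapsto\tfrac12\max\{|w_1|-1,0\}^2+\tfrac12w_2^2+|w_2|.
\]
Each \(X_t\), \(t\in\R\), translates the two squares and preserves \(w_1+w_2\). This sum is at least \(1\) on \(K_+\) and at most \(-1\) on \(K_-\).
So the squares remain at distance at least \(\sqrt2\) for all time, and every \(X_t\) is bi-Lipschitz.
However, \(\T(\pm e_1)=\pm e_2\). For the cycle \((e_1,-e_1,e_1)\), the left-hand side of \eqref{eq:cycle} is \(8\) and the right-hand side is \(0\).
The motion is therefore a geodesic on \([0,1]\) that cannot be prolonged.
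\end{example}

\begin{thebibliography}{99}

\bibitem{ALP} A.~Ahidar-Coutrix, T.~Le Gouic, and Q.~Paris, ``Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics,'' \emph{Probab. Theory Related Fields}, vol.~177, 2020.

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.

\bibitem{AM} D.~Azagra and C.~Mudarra, ``Whitney extension theorems for convex functions of the classes \(C^1\) and \(C^{1,\omega}\),'' \emph{Proc. London Math. Soc.}, vol.~114, 2017.

\bibitem{Drori} Y.~Drori, ``On the properties of convex functions over open sets,'' \emph{J. Convex Anal.}, vol.~27, 2020.

\bibitem{DMR} M.~Duprez, M.~Morancey, and F.~Rossi, ``Approximate and exact controllability of the continuity equation with a localized vector field,'' \emph{SIAM J. Control Optim.}, vol.~57, 2019.

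\bibitem{GNT} T.~O. Gallou\"et, A.~Natale, and G.~Todeschi, ``Metric extrapolation in the Wasserstein space,'' arXiv:2407.10516.

\bibitem{Gigli} N.~Gigli, \emph{On the geometry of the space of probability measures in \(\R^n\) endowed with the quadratic optimal transport distance}. Ph.D. thesis, Scuola Normale Superiore, Pisa.

\bibitem{LG} E.~Le Gruyer, ``Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space,'' \emph{Geom. Funct. Anal.}, vol.~19, 2009.

\bibitem{LGP} E.~Le Gruyer and T.~V. Phan, ``Sup--Inf explicit formulas for minimal Lipschitz extensions for 1-fields on \(\R^n\),'' \emph{J. Math. Anal. Appl.}, vol.~424, 2015.

\bibitem{Nes} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{PAV} P.~P\'erez-Aros and E.~Vilches, ``An enhanced Baillon--Haddad theorem for convex functions defined on convex sets,'' \emph{Appl. Math. Optim.}, vol.~83, 2021.

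\bibitem{PRlong} N.~Pogodaev and F.~Rossi, ``Trajectory stabilization of nonlocal continuity equations by localized controls,'' arXiv:2403.02837.

\bibitem{PR} N.~Pogodaev and F.~Rossi, ``Stabilization via localized controls in nonlocal models of crowd dynamics,'' arXiv:2403.03580.

\bibitem{Rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.

\bibitem{Sch} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, 2014.

\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol.~161, 2017.

\end{thebibliography}

\end{document}
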